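# Uniform Convergence of Multi-layered Gaussian Priors: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we give a short proof of the theorem of Emzir, Lasanen, Purisha, Roininen and Särkkä that Galerkin approximations of multi-layered Gaussian priors converge in probability. We first write each layer as an integral equation of the second kind. We then control its right-hand side by a single Gaussian moment estimate, and proceed by induction over the layers in the supremum norm. No tightness argument is needed. The proof gives uniform convergence in place of $L^2$ convergence, and it only requires the function linking the layers to be positive and continuous.

## 1. Introduction

In Bayesian inversion, the unknown is often modelled as a random field, while computations use a finite-dimensional approximation of it [1]. One therefore needs to know that the approximate priors converge to the intended model. Matérn fields can be defined through stochastic partial differential equations (SPDEs) [2], and they become non-stationary when the length-scale is itself a random field [3]. Repeating this construction gives a multi-layered, or deep, Gaussian prior [4].

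Several discretizations of such priors have been studied. Finite differences with one hyperprior layer are analysed in [3], and finite element algorithms are developed in [5]. In [6], compression errors are propagated through a hierarchy of covariance kernels at a fixed spatial resolution. For a single field with deterministic coefficients, Galerkin error estimates in Sobolev and Hölder norms are given in [7].

For any finite number of SPDE layers on the torus of dimension $d\le3$, Emzir, Lasanen, Purisha, Roininen and Särkkä proved that the Fourier–Galerkin approximations converge in probability in $L^2$ [8, Theorem 3.6]. We know of no other proof of this theorem. Convergence of one layer in $L^2$ gives no uniform control of the coefficients of the next one, so their proof must also establish tightness in the space of continuous functions. It does so through explicit elliptic estimates, Kolmogorov's criterion, a Gaussian comparison inequality, Fernique's theorem and moments of iterated logarithms. The limit is then identified by a further operator estimate and characteristic functions.

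The contribution of this article is a proof that needs none of these steps. We run the induction in the supremum norm, in which the coefficients depend continuously on the previous layer. We also invert only $1-\Delta$, which separates the noise from the random elliptic operator. What remains is Sobolev's embedding, the Fredholm alternative, and the eighth moment of a real Gaussian variable.

The individual techniques are known. Induction with conditioning on the earlier noises is taken from [8]. An integral equation of the second kind is used for an elliptic estimate in [3, Lemma 4.2], and our perturbation step is the classical one for projection methods [9, Chapter 3]. The moment estimate is a spatial version of the factorization method of Da Prato, Kwapień and Zabczyk [10]. A closely related bound is obtained from the Kolmogorov–Chentsov theorem in [7, Proposition 3.4]. For parabolic SPDEs, uniform Galerkin convergence is deduced from convergence of the Gaussian linear part in [11].

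Section 2 sets up the model and its integral form. Section 3 contains the proof, and Section 4 concludes.

### 1.1. Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\in\{1,2,3\}$. We write $L^q=L^q(\mathbb T^d)$ and $\mathcal C=C(\mathbb T^d)$ for spaces of real functions, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $\|\cdot\|_{X,Y}$ for the operator norm from $X$ to $Y$. A function appearing in a product of operators acts by multiplication.

Let $\{\phi_p\}_{p\in\mathbb Z}$ be the real orthonormal trigonometric basis, in any order. Let $P_N$ be the orthogonal projection onto $H_N=\operatorname{span}\{\phi_p:|p|\le N\}$. For a suitable ordering, these spaces include the Fourier spaces of [8]. We put $G=(1-\Delta)^{-1}$.

A white noise $w$ is a family of independent $N(0,1)$ coefficients $\widehat w(p)$. Its truncation is $w^N=\sum_{|p|\le N}\widehat w(p)\phi_p$.

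## 2. Finite-dimensional approximations

Let $\kappa:\mathbb R\to(0,\infty)$ be continuous, let $\nu\in\mathbb R$ and $\beta_0,\dots,\beta_J>0$, and let $w_0,\dots,w_J$ be independent white noises. Starting from a constant $u_{-1}$, the multi-layered prior is defined by

$$
-\Delta u_i+\kappa^2(u_{i-1})u_i=\beta_i^{1/2}\kappa^\nu(u_{i-1})w_i,\qquad i=0,\dots,J. \tag{1}
$$

Following [8], a *weak solution* consists of almost surely bounded random fields such that, for each $i$ and each $\phi\in C^2(\mathbb T^d)$, almost surely

$$
-\langle u_i,\Delta\phi\rangle+\langle\kappa^2(u_{i-1})u_i,\phi\rangle=\beta_i^{1/2}\sum_{p\in\mathbb Z}\widehat w_i(p)\langle\kappa^\nu(u_{i-1})\phi_p,\phi\rangle. \tag{2}
$$

The series is the limit in probability of its sums over $|p|\le M$ (see also Remark 1).

The *Galerkin approximations* $u_i^N\in H_N$ are defined by $u^N_{-1}=u_{-1}$ and

$$
\langle\nabla u_i^N,\nabla\phi\rangle+\langle\kappa^2(u_{i-1}^N)u_i^N,\phi\rangle=\beta_i^{1/2}\langle\kappa^\nu(u_{i-1}^N)w_i^N,\phi\rangle,\qquad\phi\in H_N. \tag{3}
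$$

Each layer of (3) is a finite linear system with a positive definite matrix. Hence $u_i^N$ exists, is unique, and is a measurable function of $w_0,\dots,w_i$.

### 2.1. Integral representation

Fix a layer $i$ for which $u_{i-1}$ is continuous, and abbreviate $w=w_i$,

$$
a=\kappa^2(u_{i-1}),\quad b=\beta_i^{1/2}\kappa^\nu(u_{i-1}),\quad a_N=\kappa^2(u^N_{i-1}),\quad b_N=\beta_i^{1/2}\kappa^\nu(u^N_{i-1}).
$$

Equation (3) says that $(1-\Delta)u_i^N+P_N(a_N-1)u_i^N=P_Nb_Nw^N$. Applying $G$ gives

$$
A_Nu_i^N=z_N,\qquad A_N=I+GP_N(a_N-1),\qquad z_N=GP_Nb_Nw^N. \tag{4}
$$

The corresponding form of (2) is

$$
Au_i=z,\qquad A=I+G(a-1),\qquad z=\lim_{M\to\infty}Gbw^M, \tag{5}
$$

provided that the limit exists in probability in $\mathcal C$. Indeed, with $\psi=(1-\Delta)\phi$, the two sides of (2) are $\langle Au_i,\psi\rangle$ and $\langle z,\psi\rangle$, because $G$ is self-adjoint. Thus (5) implies (2). The converse follows by taking the countably many test functions $\phi=\phi_p$. A bounded solution of (5) is automatically continuous, since $u_i=z-G(a-1)u_i$ and $G$ maps $L^2$ into $\mathcal C$.

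## 3. Convergence analysis

We will show that $A$ is invertible, that $z_N\to z$, and that $A_N\to A$. We begin with two textbook facts, the first being the compact Sobolev embedding. Their proofs are included for completeness.

**Lemma 3.1.**

1. *If $2\le q<\infty$ and $2\theta q>d$, then $G^\theta:L^q\to\mathcal C$ is compact.*
2. *If $T:L^2\to\mathcal C$ is compact, then $\|T(I-P_N)\|_{L^2,\mathcal C}\to0$.*

*Proof.* The operator $e^{t\Delta}$ is convolution with a smooth probability density bounded by $(1+t^{-1/2})^d$. It is therefore compact from $L^q$ to $\mathcal C$, with norm at most $(1+t^{-1/2})^{d/q}$ by Jensen's inequality. Hence $G^\theta=\Gamma(\theta)^{-1}\int_0^\infty t^{\theta-1}e^{-t}e^{t\Delta}\,dt$ is a norm-convergent integral of compact operators.

For the second claim, $(I-P_N)f_N$ tends weakly to zero whenever $f_N$ is bounded in $L^2$, and a compact operator turns weak convergence into norm convergence. ∎

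**Lemma 3.2.** *If $a\in\mathcal C$ is strictly positive, then $A=I+G(a-1)$ has a bounded inverse on $\mathcal C$.*

*Proof.* The operator $G(a-1)$ is compact on $\mathcal C$ by Lemma 3.1, so by the Fredholm alternative it suffices to show that $A$ is injective. If $Av=0$, then $v=G(1-a)v$ lies in the Sobolev space $H^2$ and satisfies $-\Delta v+av=0$. Thus $\int(|\nabla v|^2+av^2)\,dx=0$, and $v=0$. ∎

The next lemma contains the only probabilistic estimate. It constructs $z$ and proves the convergence of $z_N$ at the same time.

**Lemma 3.3.** *Let $w$ be a white noise independent of a $\sigma$-algebra $\mathcal F$. Let $b_N$ and $b$ be $\mathcal F$-measurable random elements of $\mathcal C$ such that $\|b_N-b\|_\infty\to0$ in probability. Then the sequences $z_N=GP_Nb_Nw^N$ and $Gbw^M$ converge in probability in $\mathcal C$ to the same limit $z$.*

*Proof.* We factor $G=G^{1/5}K$, where $K=G^{4/5}$. Since $d<16/5$, Lemma 3.1 shows that $G^{1/5}:L^8\to\mathcal C$ is bounded and that $K:L^2\to\mathcal C$ is compact. With $m=\max(N,M)$,

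$$
z_N-Gbw^M=G^{1/5}Tw^m,\qquad T=T_{N,M}:=KP_Nb_NP_N-KbP_M .
$$

Given $\mathcal F$, the value $(Tw^m)(x)$ is a centred Gaussian variable with variance

$$
\sum_{|p|\le m}(T\phi_p)(x)^2\le\|T\|_{L^2,\mathcal C}^2 .
$$

This is Bessel's inequality for the functional $f\mapsto(Tf)(x)$. The eighth moment of $N(0,1)$ is $105$, so

$$
\mathbb E\big[\|z_N-Gbw^M\|_\infty^8\mid\mathcal F\big]\le\|G^{1/5}\|^8_{L^8,\mathcal C}\int_{\mathbb T^d}\mathbb E\big[(Tw^m)(x)^8\mid\mathcal F\big]\,dx\le c\,\|T\|^8_{L^2,\mathcal C}, \tag{6}
$$

where $c=105\|G^{1/5}\|^8_{L^8,\mathcal C}$. Next, we write

$$
T=KP_N(b_N-b)P_N-K(I-P_N)bP_N+Kb(P_N-P_M).
$$

The first term has norm at most $\|K\|_{L^2,\mathcal C}\|b_N-b\|_\infty$. For every realization of $b$, the other two tend to zero in norm as $N,M\to\infty$, by Lemma 3.1 applied to the compact operators $K$ and $Kb$. Hence $\|T\|_{L^2,\mathcal C}\to0$ in probability.

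By (6), the conditional Markov inequality and bounded convergence, for every $\delta>0$,

$$
\mathbb P\big(\|z_N-Gbw^M\|_\infty>\delta\big)\le\mathbb E\Big[\min\big(1,\,c\,\delta^{-8}\|T\|^8_{L^2,\mathcal C}\big)\Big]\longrightarrow0\qquad\text{as }N,M\to\infty .
$$

Since $N$ and $M$ vary independently, the triangle inequality shows that both sequences are Cauchy in probability. They therefore converge in probability in $\mathcal C$, and their limits agree. ∎

We can now prove the convergence theorem.

**Theorem 3.4.** *Let $d=1,2$ or $3$, and let $\kappa$ be positive and continuous. The system (1) has a weak solution $(u_0,\dots,u_J)$, which is unique up to null sets and has continuous sample paths. The solution $(u_0^N,\dots,u_J^N)$ of the Galerkin system (3) converges to it in probability in $C(\mathbb T^d;\mathbb R^{J+1})$, and hence in $L^2(\mathbb T^d;\mathbb R^{J+1})$, as $N\to\infty$.*

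*Proof.* We use induction over the layers. Suppose that $u_{i-1}$ is uniquely determined, continuous, and measurable with respect to $\mathcal F=\sigma(w_0,\dots,w_{i-1})$, and that $u_{i-1}^N\to u_{i-1}$ in probability in $\mathcal C$. This is trivial for $i=0$. We use the notation of Section 2.1.

Composition with a continuous real function is a continuous map from $\mathcal C$ to itself. Hence $a_N\to a$ and $b_N\to b$ in probability in $\mathcal C$. By Lemma 3.3, the limit $z$ in (5) exists, and $z_N\to z$ in probability in $\mathcal C$. By Lemma 3.2, the $i$th equation in (2) has the unique bounded solution $u_i=A^{-1}z\in\mathcal C$. It depends continuously on $(a,z)$, so it is measurable with respect to $\sigma(w_0,\dots,w_i)$.

Since $A_N-A=GP_N(a_N-a)-G(I-P_N)(a-1)$, Lemma 3.1 gives

$$
\varepsilon_N:=\|A_N-A\|_{\mathcal C,\mathcal C}\le\|G\|_{L^2,\mathcal C}\|a_N-a\|_\infty+\|G(I-P_N)\|_{L^2,\mathcal C}\|a-1\|_\infty\longrightarrow0
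$$

in probability. By (4) and (5), the error $e_N=u_i^N-u_i$ satisfies

$$
Ae_N=z_N-z+(A-A_N)(u_i+e_N).
$$

Put $R=\|A^{-1}\|_{\mathcal C,\mathcal C}$. The event $R\varepsilon_N\le1/2$ has probability tending to one, and on this event

$$
\|e_N\|_\infty\le2R\big(\|z_N-z\|_\infty+\varepsilon_N\|u_i\|_\infty\big).
$$

The random variables $R$ and $\|u_i\|_\infty$ are finite and do not depend on $N$. Hence the right-hand side tends to zero in probability, which completes the induction. ∎

Theorem 3.4 contains [8, Theorem 3.6], where $\kappa$ is also assumed to be continuously differentiable, with exponential upper and lower bounds on $\kappa$ and $|\kappa'|$.

**Remark 1.** The solution also satisfies (2) with almost sure convergence of the series, outside a null set that does not depend on $\phi$. Indeed, for fixed $b$, the fields $Gbw^M$ are partial sums of independent random elements of $\mathcal C$. In a separable Banach space, such sums converge almost surely whenever they converge in probability [12]. Fubini's theorem extends this to random $b$ independent of $w$.

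The consequences for Bayesian inversion drawn in [8] follow at once. The argument for the posterior is standard (see [13]).

**Corollary.** *The prior distributions $\mu_N^0$ of $(u_0^N,\dots,u_J^N)$ converge weakly on $C(\mathbb T^d;\mathbb R^{J+1})$ to the prior distribution $\mu^0$ of $(u_0,\dots,u_J)$. If a potential $\Phi$ is continuous and bounded below on this space, then the posteriors proportional to $e^{-\Phi}\mu_N^0$ converge weakly to the posterior proportional to $e^{-\Phi}\mu^0$.*

*Proof.* Convergence in probability implies weak convergence. For bounded continuous $f$, the function $fe^{-\Phi}$ is also bounded and continuous, so $\int fe^{-\Phi}d\mu_N^0\to\int fe^{-\Phi}d\mu^0$. The case $f=1$ shows that the normalizing constants converge to a positive limit. ∎

## 4. Conclusion

We have obtained existence, uniqueness and uniform Galerkin convergence for multi-layered Gaussian priors from one induction. The noise enters only through (6), and the only elliptic operator whose inverse must be controlled is the limiting one. For this reason no tightness argument is required, and $\kappa$ needs neither growth bounds nor a derivative. For example, the theorem covers the capped exponential link function of [5], which is not differentiable. As in [8, Theorem 3.6], no rate of convergence is asserted.
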